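# A zero–one law for incentive compatible learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel, Fischer and Procaccia asked whether a learning mechanism can be tractable, approximately efficient and approximately incentive compatible when risk minimization is intractable. For the squared loss we prove a zero–one law, valid for every bounded hypothesis class: if a polynomial-time truthful mechanism attains some finite approximation ratio, then another one attains ratio 1. Mechanisms may use payments, randomization and hypotheses outside the class. Under a standard lattice assumption, our reduction rules out every polynomial ratio for a single ReLU with Gaussian inputs, although a constant ratio is achievable when incentives are ignored. For the absolute loss the law fails under the same assumption: we give a polynomial-time truthful constant-factor mechanism for Gaussian halfspaces, where ratio 1 is intractable.

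**Keywords:** Algorithmic mechanism design, Agnostic learning, Monotone operators

## 1. Introduction

When the people who label a training set are affected by the model trained on it, learning becomes a mechanism design problem. It also remains a computational problem. This paper studies how the two difficulties interact.

### 1.1. Motivation

Suppose that several firms train a shared forecasting model. Each firm supplies labels and wants the model to be accurate in its own market. Dekel, Fischer and Procaccia [1] showed that if the model is chosen by empirical risk minimization (ERM), then VCG payments remove almost all of the incentive to lie.

For most nonlinear models, however, the risk cannot be minimized in polynomial time. Learning theory offers constant-factor approximations instead, and VCG payments do not make these truthful. The discussion in [1] therefore asks whether tractability, approximate efficiency and approximate incentive compatibility can be obtained together when ERM is intractable.

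### 1.2. Setting and goals

Each agent has a distribution over inputs and a private labeling. A mechanism samples inputs, asks the agents to label them, and returns a hypothesis and payments. Given an accuracy $\epsilon$, it should run in time polynomial in the problem size and $1/\epsilon$. No agent should gain more than $\epsilon$ by lying, and the average risk should be at most $\alpha\cdot\mathrm{opt}+\epsilon$. We ask which ratios $\alpha$ are possible.

### 1.3. Results

For the squared loss, relaxing efficiency does not help. Call a mechanism *consistent* if it approximately returns $f$ whenever all agents report the same member $f$ of the class. Any finite ratio implies consistency. We show that a tractable, truthful and consistent mechanism, for any one number of agents, yields a polynomial-time learner with risk $\mathrm{opt}+\epsilon$ (Theorem 4.1). If the mechanism handles a single agent, it yields a *truthful* mechanism with risk $\mathrm{opt}+\epsilon$ for every number of agents (Theorem 5.1). The best ratio is thus either 1 or infinite. Both reductions are unconditional and use no structure of the class.

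This separates learning from truthful learning on a basic problem. A ReLU with Gaussian inputs can be learned within a constant factor in polynomial time [2,3]. If continuous LWE is hard, no tractable truthful mechanism achieves even the ratio $2^d$ in dimension $d$ (Theorem 4.6).

The absolute loss behaves differently. For Gaussian halfspaces we construct a tractable truthful mechanism with constant ratio, although ratio 1 is intractable under the same assumption (Theorem 6.1). This does not extend to all classes that have constant-factor algorithms, provided one-way functions exist (Theorem 6.5).

### 1.4. Related work

Most work following [1] concerns mechanisms without payments, where the obstacles are not computational. It covers classification [4] and linear regression [5,6]. To our knowledge, the computational question has remained open.

The closest precedent is a theorem of Nisan and Ronen [7]: for a family of cost minimization problems, truthful VCG-based mechanisms are either optimal or arbitrarily bad. We make no assumption on the form of the mechanism. Separations between algorithms and truthful mechanisms are known for public projects and auctions [8,9], and there are limits on black-box reductions [10]. Those arguments depend on particular valuations and feasibility constraints, whereas a learner may output any function it can evaluate.

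Our reduction combines the monotonicity of truthful mechanisms [11], Minty's parametrization of monotone operators [12], and the analysis of online gradient descent [13]. Calling a learner on relabeled data is familiar from agnostic boosting [14]. Our halfspace mechanism optimizes the expected value of a randomized outcome, as in [15], using the localization technique of [16,17]. The hardness of agnostic learning that we invoke is due to [18,19].

### 1.5. Structure of the paper

Sections 2 and 3 give background and definitions. Section 4 turns mechanisms into agnostic learners, and Section 5 makes these learners truthful. Section 6 treats the absolute loss, and Section 7 discusses what remains open.

## 2. Preliminaries

For a distribution $\rho$ on inputs, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\rho)$, and $\|\cdot\|_1$ to $L_1(\rho)$. Euclidean length is $|\cdot|$. We write $\mathrm{clip}_\Lambda$ for truncation to $[-\Lambda,\Lambda]$, and $\bar y(x)=\mathbb E[y\mid x]$ for a random label $y$. All objects are assumed measurable. For continuous inputs we count operations on real numbers, as is customary.

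Our hardness results for Gaussian inputs use the following assumption.

**Assumption 2.1 (continuous LWE).** Let $w$ be a uniformly random unit vector in $\mathbb R^d$ and let $\omega=6\sqrt d$. A planted sample is $(x,z)$, where $x\sim\mathcal N(0,I_d)$ and $z=\omega\, w\cdot x+\xi \bmod 2\pi$ with independent $\xi\sim\mathcal N(0,1)$. No polynomial-time algorithm distinguishes, with constant advantage, planted samples from samples in which $z$ is uniform and independent of $x$.

Bruna, Regev, Song and Tang [20] proved that such a distinguisher would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors. In their notation, our parameters are $\gamma=\omega/\sqrt{2\pi}\ge2\sqrt d$ and $\beta=1/\sqrt{2\pi}$. The next lemma is a version of the arguments in [18,19].

**Lemma 2.2.** *For planted samples let $y_1=-\cos z$ and $y_2=\sin z$. Then*
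$$\beta_1:=\mathbb E[y_1\max(w\cdot x,0)]=\Theta(1/d),\qquad \beta_2:=\mathbb E[y_2\,\mathrm{sign}(w\cdot x)]=\Theta(1/\sqrt d).$$
*Under Assumption 2.1, for each $j\in\{1,2\}$, no polynomial-time algorithm outputs a function $g$ with $\sup|g|\le\mathrm{poly}(d)$ and $\mathbb E\langle g,\bar y_j\rangle\ge1/\mathrm{poly}(d)$ for all $w$ and all large $d$.*

**Proof.** With $t=w\cdot x$ we have $\bar y_1=-e^{-1/2}\cos\omega t$ and $\bar y_2=e^{-1/2}\sin\omega t$. Let $\varphi$ be the standard normal density. Integration by parts and the Riemann–Lebesgue lemma give
$$\int_0^\infty t\varphi(t)\cos\omega t\,dt=-\frac{\varphi(0)+o(1)}{\omega^2},\qquad \int_0^\infty\varphi(t)\sin\omega t\,dt=\frac{\varphi(0)+o(1)}{\omega}.$$
This proves the first claim. For the second, evaluate $g(x)y_j$ on a fresh sample. Its mean is at least $1/\mathrm{poly}(d)$ in the planted case and zero in the other. Averaging polynomially many independent repetitions distinguishes the cases. □

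## 3. The model

A learning problem specifies, for each size parameter $d$, an input space $\mathcal X$, a set of admissible distributions on it, and a nonempty class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. The one unbounded class we consider is treated separately in Theorem 4.6.

There are $n$ agents with input distributions $\rho_1,\dots,\rho_n$, whose average $\rho$ is admissible. The type of an agent is a *labeling*, that is, a conditional distribution of a label in $[-L,L]$ given $x$, where $L\ge1$. Functions are a special case. The risk $R_i(h)$ of agent $i$ is the expected loss of $h$ under $\rho_i$ and his labeling.

Drawing an example from a uniformly random agent defines the *pooled* labeling $y$, with input distribution $\rho$. The average risk is then $R(h,y)=\mathbb E\,\ell(h(x),y)$. We write $R(h)$ when $y$ is clear, and set $\mathrm{opt}=\inf_{f\in\mathcal F}R(f)$.

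A mechanism receives $d,n,L$ and $\epsilon\in(0,1)$. Each agent commits to a reported labeling, from which the mechanism may request independent examples. It returns payments $p_i$ and a program computing a hypothesis $h$, which need not belong to $\mathcal F$. We assume that $\mathbb E|p_i|$ is bounded over all reports. The cost of agent $i$ is $\mathbb E[R_i(h)+p_i]$. The mechanism is

- *truthful* if it is $\epsilon$-strategyproof for each input $\epsilon$, meaning that no agent can lower his cost by more than $\epsilon$ by misreporting, whatever the others report;
- *$\alpha$-efficient* if $\mathbb E R(h)\le\alpha\cdot\mathrm{opt}+\epsilon$ under true reports;
- *consistent* if $\mathbb E R(h)\le\epsilon$ whenever all agents hold and report the same $f\in\mathcal F$;
- *tractable* if its running time, the evaluation time of $h$, and $\mathbb E\|h\|^2$ are polynomially bounded in $d,n,L,1/\epsilon$.

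Under the squared loss, the bound on $\mathbb E\|h\|^2$ is automatic if $\alpha$ is polynomial or if $h\in\mathcal F$. An *agnostic learner* is a tractable 1-efficient algorithm, with no incentive requirement.

In [1], incentives hold with high probability over the sample, even if agents see the sample before choosing labels. For bounded costs and small enough failure probability, that implies our requirement. Our negative results therefore cover that notion as well. Our positive results are for the notion defined here.

Since costs are expectations, any term of a payment that is an average over examples can be replaced by its value on one fresh example. We write such terms as exact averages.

## 4. The squared loss

In this section and the next, $\ell(a,b)=(a-b)^2$, so that
$$R(h,y)=\|h\|^2-2\langle h,\bar y\rangle+\mathbb E y^2. \tag{1}$$

### 4.1. From mechanisms to agnostic learners

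**Theorem 4.1.** *Let $n=n(d)\ge1$ be polynomially bounded. Suppose that a learning problem has a tractable, truthful and consistent mechanism for $n$ agents with a common admissible input distribution. Then it has an agnostic learner.*

The given mechanism may itself be far from efficient.

**Example 4.2.** Let $\mathcal F$ consist of the constants 0 and 1. Offer a single agent the first for free and the second at price 1, and select the offer that is better on his sample, breaking ties toward 1. With enough samples this is truthful and consistent. If all labels equal $1-\delta$ for a small $\delta>0$, its risk is $(1-\delta)^2$, while $\mathrm{opt}=\delta^2$.

The learner will therefore run the mechanism on modified labels. Fix $\Lambda\ge3L$ and $T\in\mathbb N$. Let $M$ be a $\gamma$-strategyproof mechanism for $n$ agents with common distribution $\rho$ and label bound $\Lambda+2L$. Suppose that $\mathbb E\|h\|^2\le B^2$ on all profiles, and put
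$$\eta=\frac{\Lambda}{(B+\Lambda)\sqrt T},\qquad \zeta=\frac{\Lambda(B+\Lambda)}{\sqrt T}.$$
We call the following procedure "reflect-and-average".

**Input:** Examples from a labeling $y$ with $|y|\le L$.

**Output:** A function $g:\mathcal X\to[-\Lambda,\Lambda]$.

**Procedure:**

1. Set $v_1=0$.
2. For $t=1,\dots,T$, run $M$, answering every request to every agent by $(x,\,2y-v_t(x))$ for a fresh example $(x,y)$. Let $h_t$ be the resulting hypothesis, and set $v_{t+1}=\mathrm{clip}_\Lambda\big(v_t+\eta(h_t-v_t)\big)$.
3. Return $g=\frac1T\sum_{t=1}^T v_t$.

All the values $v_t(x)$ can be computed in one pass from $h_1(x),\dots,h_T(x)$. Write $\hat h=\frac1T\sum_t h_t$. Theorem 4.1 will follow from the first part of the next proposition. The second part is needed in Section 5.

**Proposition 4.3.** *Let $f:\mathcal X\to[-L,L]$ be any function such that $\mathbb E\|h-f\|^2\le\gamma'$ when all agents report $f$ to $M$. Put $\kappa=n\gamma+2\Lambda\sqrt{\gamma'}$. Then*
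$$\mathbb E R(g)\le R(f)+\kappa+\zeta. \tag{2}$$
*If $\Lambda>3L$, then also*
$$\mathbb E\|\hat h-g\|_1\le\frac{\zeta}{\Lambda}+\frac{4L^2+\kappa+\zeta}{\Lambda-3L}. \tag{3}$$

The proof rests on two lemmas. Let $H(a)\in L_2(\rho)$ be the expected hypothesis of $M$ when all agents report the labeling $a$.

**Lemma 4.4.** *Every labeling $a$ bounded by $\Lambda+2L$ satisfies $\langle H(a)-f,\ \bar a-f\rangle\ge-\kappa$.*

**Proof.** Let $H_j$ be the expected hypothesis when agents $1,\dots,j$ report $a$ and the others report $f$. The profiles defining $H_j$ and $H_{j-1}$ differ only in the report of agent $j$. Add his incentive constraint for type $a$ and lie $f$ to the one for type $f$ and lie $a$. By (1), the payments and quadratic terms cancel, leaving
$$\langle H_j-H_{j-1},\ \bar a-f\rangle\ge-\gamma.$$
Summing over $j$ gives $\langle H(a)-H_0,\bar a-f\rangle\ge-n\gamma$. Finally, $\|H_0-f\|\le\sqrt{\gamma'}$ by Jensen's inequality, and $\|\bar a-f\|\le\Lambda+3L\le2\Lambda$. □

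When $\kappa=0$, the lemma says that $f$ lies outside the open ball having the segment from $\bar a$ to $H(a)$ as a diameter. If that ball is centered at $\bar y$, then $H(a)$ is at least as close to $\bar y$ as $f$ is. We therefore want a solution of $v=H(2y-v)$, and the procedure solves this equation in an averaged sense.

Define the clipped amounts $b_t$ by $v_{t+1}=v_t+\eta(h_t-v_t-b_t)$.

**Lemma 4.5.** *There is a random variable $Z$ with $\mathbb EZ\le\zeta$ such that, in every run and for every function $u$ with $\sup|u|\le U\le\Lambda$,*
$$\frac1T\sum_t\Big(\langle h_t-v_t,\ u-v_t\rangle+(\Lambda-U)\|b_t\|_1\Big)\le Z.$$

**Proof.** For real numbers $a$ and $u$ with $|u|\le U$,
$$(\mathrm{clip}_\Lambda a-u)^2\le(a-u)^2-2(\Lambda-U)\,|a-\mathrm{clip}_\Lambda a|.$$
Applying this pointwise yields
$$\|v_{t+1}-u\|^2\le\|v_t-u\|^2-2\eta\langle h_t-v_t,u-v_t\rangle+\eta^2\|h_t-v_t\|^2-2\eta(\Lambda-U)\|b_t\|_1.$$
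Summing over $t$ proves the inequality with
$$Z=\frac{\Lambda^2}{2\eta T}+\frac{\eta}{2T}\sum_t\|h_t-v_t\|^2.$$
Since $\mathbb E\|h_t-v_t\|^2\le(B+\Lambda)^2$, we have $\mathbb EZ\le\zeta$. □

**Proof of Proposition 4.3.** Let $\bar a_t=2\bar y-v_t$ and $u=2\bar y-f$, so that $|u|\le3L$ and $\bar a_t-f=u-v_t$. By (1),
$$R(v_t)-R(f)=\langle f-v_t,\bar a_t-f\rangle=-\langle h_t-f,\bar a_t-f\rangle+\langle h_t-v_t,u-v_t\rangle.$$
Conditioned on the earlier rounds, $h_t$ has mean $H(2y-v_t)$. By Lemma 4.4, the first term on the right has expectation at most $\kappa$. Lemma 4.5 now gives
$$\mathbb E\Big[\frac1T\sum_t\big(R(v_t)+(\Lambda-3L)\|b_t\|_1\big)\Big]\le R(f)+\kappa+\zeta. \tag{4}$$
Convexity of $R$ proves (2).

Summing the updates gives $\hat h-g=v_{T+1}/(\eta T)+\frac1T\sum_tb_t$. The first term has $L_1$ norm at most $\Lambda/(\eta T)=\zeta/\Lambda$. The second is bounded by (4), using $R(v_t)\ge0$ and $R(f)\le4L^2$. This proves (3). □

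**Proof of Theorem 4.1.** Take $\Lambda=3L$ and run the given mechanism with accuracy $\gamma=(\epsilon/(20nL))^2$. By consistency, Proposition 4.3 applies to every $f\in\mathcal F$ with $\gamma'=\gamma$, and then $\kappa\le\epsilon/2$. Tractability provides a polynomial bound $B$, so a polynomial $T$ gives $\zeta\le\epsilon/2$. Now apply (2). □

### 4.2. ReLUs and halfspaces

**Theorem 4.6.** *Suppose that Assumption 2.1 holds. Let $n=n(d)\ge1$ be polynomially bounded, and let all agents have input distribution $\mathcal N(0,I_d)$. Under the squared loss:*

1. *For the class $\{\max(w\cdot x,0):|w|\le1\}$, no tractable truthful mechanism is $2^d\epsilon^{-k}$-efficient for any constant $k$, even with labels restricted to $[-5,5]$.*
2. *For the class $\{\mathrm{sign}(w\cdot x):|w|=1\}$, no tractable truthful mechanism is consistent.*

**Proof.** For the first part, take $y=y_1$ from Lemma 2.2 and $f_0=2\beta_1\max(w\cdot x,0)$. By (1), $R(0)-R(f_0)=2\beta_1^2=\Theta(d^{-2})$. Let $f=\min(f_0,1)$. Since $\beta_1=O(1/d)$, we have $\|f-f_0\|=e^{-\Omega(d^2)}$.

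Run the supposed mechanism with accuracy $\gamma=d^{-5}/n$. When all agents report $f$, efficiency gives, for large $d$,
$$\mathbb E\|h-f\|^2\le2^d\gamma^{-k}e^{-\Omega(d^2)}+\gamma\le2\gamma.$$
Apply Proposition 4.3 with $L=1$, $\Lambda=3$ and $\zeta\le d^{-3}$. Then $\kappa=O(d^{-5/2})$, and
$$2\,\mathbb E\langle g,\bar y\rangle\ge R(0)-\mathbb ER(g)\ge2\beta_1^2-o(d^{-2}).$$
This contradicts Lemma 2.2.

For the second part, take $y=d\,y_2$ and $f=\mathrm{sign}(w\cdot x)$. Then $R(0)-R(f)=2d\beta_2-1\ge1$ for large $d$. The learner of Theorem 4.1, with $L=d$ and $\epsilon=1/2$, returns $g$ with $|g|\le3d$ and $\mathbb E\langle g,\bar y\rangle\ge1/4$. This again contradicts Lemma 2.2. □

The theorem remains true if types must be deterministic functions, as in [1]. The reduction maps deterministic labelings to deterministic labelings. To make the planted labeling deterministic in the analysis, partition $\mathbb R^d$ into cells of mass at most $2^{-d}$ and draw the noise $\xi$ once per cell. Polynomially many examples, including the test examples, fall in distinct cells except with negligible probability. All the expectations above therefore change negligibly.

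## 5. Efficient mechanisms

The learner of Section 4 may return hypotheses outside $\mathcal F$, and a lie may lead it to a better one. Plain VCG payments are thus not enough to make it truthful. We now build suitable payments from those of the original mechanism.

**Theorem 5.1.** *For every learning problem with the squared loss, the following are equivalent.*

1. *There is a tractable, truthful and consistent mechanism for a single agent.*
2. *For some finite $\alpha$, there is a tractable, truthful and $\alpha$-efficient mechanism for all numbers of agents.*
3. *There is a tractable, truthful and 1-efficient mechanism for all numbers of agents.*

*In the last two statements the agents may have different input distributions.*

Clearly 3 implies 2 and 2 implies 1. Let $M$ be as in statement 1, run with input distribution $\rho$, label bound $\Lambda+2L$ and accuracy $\gamma$. For $h\in L_2(\rho)$ define
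$$\Psi(h)=\max_{\sup|u|\le\Lambda}\big(2\langle h,u\rangle-\|u\|^2\big).$$
The maximum is attained at $u=\mathrm{clip}_\Lambda h$, so $\Psi(h)$ is the average of an explicit function of $h(x)$.

**Input:** Examples from $n$ agents.

**Output:** A hypothesis and payments.

**Mechanism:**

1. Run reflect-and-average on the pooled reports, and output its hypothesis $g$.
2. Let $p^{(t)}$ be the payment computed by $M$ in round $t$. Put $q_t=\|h_t\|^2+p^{(t)}$ and $q=\frac1T\sum_tq_t$, and define
$$\pi=\tfrac12\big(q+\Psi(\hat h)\big)-\|g\|^2+2L\|\hat h-g\|_1.$$
3. Charge agent $i$ the amount $n\pi+\sum_{j\ne i}R_j(g)$, with the risks taken under the reported labelings.

For a labeling $y$, assign to any run the score
$$J_y=q+\Psi(\hat h)-4\langle\hat h,\bar y\rangle.$$
The next lemma shows that this score is nearly minimized by running on $y$ itself.

**Lemma 5.2.** *Let $y,y'$ be labelings bounded by $L$. Let $J_y$ and $J'_y$ be the scores, both with respect to $y$, of runs on $y$ and on $y'$. Then $\mathbb EJ_y\le\mathbb EJ'_y+\gamma+2\zeta$.*

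**Proof.** Take the runs to be independent, and mark the second by primes. For $u=\mathrm{clip}_\Lambda\hat h$, expanding $\|u-v_t\|^2\ge0$ gives
$$2\langle h_t,u\rangle-\|u\|^2\le2\langle h_t,v_t\rangle-\|v_t\|^2+2\langle h_t-v_t,u-v_t\rangle.$$
Averaging over $t$ and applying Lemma 4.5 with $U=\Lambda$, we obtain
$$J_y\le\frac1T\sum_t\big(q_t-2\langle h_t,2\bar y-v_t\rangle-\|v_t\|^2\big)+2Z. \tag{5}$$
Now condition on $v_t$ and $v'_s$. In $M$, an agent of type $2y-v_t$ gains at most $\gamma$ by reporting $2y'-v'_s$. By (1),
$$\mathbb E\big[q_t-2\langle h_t,2\bar y-v_t\rangle\big]\le\mathbb E\big[q'_s-2\langle h'_s,2\bar y-v_t\rangle\big]+\gamma.$$
Average over $s$ and substitute into (5):
$$\mathbb EJ_y\le\mathbb E\Big[q'-4\langle\hat h',\bar y\rangle+\frac1T\sum_t\big(2\langle\hat h',v_t\rangle-\|v_t\|^2\big)\Big]+\gamma+2\zeta.$$
Each term of the last sum is at most $\Psi(\hat h')$, because $|v_t|\le\Lambda$. □

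**Proof of Theorem 5.1.** Fix an agent $i$ and the reports of the others. Let $y$ pool these reports with the true labeling of $i$. Whatever he reports, his cost is $n\,\mathbb E[R(g,y)+\pi]$. By (1),
$$R(g,y)+\pi=\mathbb Ey^2+\tfrac12J_y+\big(2\langle\hat h-g,\bar y\rangle+2L\|\hat h-g\|_1\big).$$
The term in parentheses lies between $0$ and $4L\|\hat h-g\|_1$. Use the upper bound for the truthful run and the lower bound for the other. By Lemma 5.2 and (3), the gain from lying is at most
$$n\Big(\frac\gamma2+\zeta+\frac{4L\zeta}{\Lambda}+\frac{4L(4L^2+\kappa+\zeta)}{\Lambda-3L}\Big),\qquad\text{where }\kappa=\gamma+2\Lambda\sqrt\gamma. \tag{6}$$
Choose, in this order,
$$\Lambda=3L+\frac{100nL^3}{\epsilon},\qquad\gamma=\Big(\frac{\epsilon}{100n\Lambda}\Big)^2,\qquad T\text{ such that }\zeta\le\frac{\epsilon}{10n}.$$
Then $\kappa+\zeta\le\epsilon$, and (6) is at most $\epsilon$. The mechanism is therefore truthful, and it is 1-efficient by (2). It is tractable because $\Lambda$, $1/\gamma$, $B$ and $T$ are all polynomially bounded. □

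## 6. The absolute loss

Let now $\ell(a,b)=|a-b|$. Consider one agent and a mechanism that returns $f$ on report $f$, and $h$ on a deterministic report $a$. Adding the two incentive constraints gives only
$$\|h-a\|_1\le\|h-f\|_1+\|f-a\|_1,$$
which always holds. The argument of Section 4 thus breaks down, and we show that its conclusion does too.

### 6.1. Halfspaces

**Theorem 6.1.** *Let $\rho=\mathcal N(0,I_d)$ and $\mathcal F=\{\mathrm{sign}(w\cdot x):|w|=1\}$. Under the absolute loss there is a tractable, truthful and $O(1)$-efficient mechanism for all numbers of agents, whose output is an affine halfspace. Under Assumption 2.1, no tractable algorithm is 1-efficient.*

The mechanism outputs $\mathrm{sign}(v\cdot x+\xi)$ for a vector $v$ and one draw of $\xi\sim\mathcal N(0,1)$. Longer vectors give sharper predictions and carry a higher price. Let $\tilde y=\mathrm{clip}_1y$ and $\sigma(a)=\mathbb E\,\mathrm{sign}(a+\xi)$. For a constant $c\in(0,1)$ and an integer $J\ge0$, define
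$$S(v)=\mathbb E|\sigma(v\cdot x)|=\tfrac2\pi\arctan|v|,\qquad G(v)=\mathbb E[\tilde y\,\sigma(v\cdot x)]-(1-c)S(v),$$
$$V=\{0\}\cup\{2^jw:\ 0\le j\le J,\ |w|=1\}.$$
Note that $1-S(v)\le1/|v|$. Although $G$ is not concave, it can be maximized for every labeling.

**Proposition 6.2.** *There are an absolute constant $c\in(0,1)$ and an algorithm that, given $\delta\in(0,1)$ and examples from any labeling, runs in time $\mathrm{poly}(d,2^J,1/\delta)$ and returns $v\in V$ with $\mathbb EG(v)\ge\max_VG-\delta$.*

The idea is that a sharp halfspace is worth its price only if there is little noise near its boundary, and in that case local search finds it.

The algorithm will always consider $v=0$, so suppose that $G$ is maximized at $r^*u$ with $|u|=1$ and $r^*\ge1$. Write $t=u\cdot x$ and $\tilde y=(1-e)\,\mathrm{sign}(t)$, where the random variable $e$ lies in $[0,2]$. Then
$$G(ru)=\mathbb E[(c-e)\,\sigma(r|t|)]. \tag{7}$$
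For $r\ge1$ put $s=(1+r^2)^{-1/2}$, so that $1/(\sqrt2r)\le s\le1/r$. Call a unit vector $w$ *$r$-close* if its angle $\theta$ with $u$ is acute and $\tan\theta\le s/2$.

Let $k_w(x)=\exp(-r^2(w\cdot x)^2/4)$. The measure $k_w\,d\rho$ has mass at most $\sqrt2/r$. After normalization it is a centered Gaussian, with variance at most $\min(1,2/r^2)$ along $w$ and variance 1 in the orthogonal directions. Fix $\lambda=10^{-5}$.

**Lemma 6.3.** *If $c$ is a sufficiently small absolute constant, then $\mathbb Ee\le\lambda$, and $\mathbb E[e\,k_w]\le\lambda/r$ for every $r\in\{1,2,4,\dots,r^*\}$ and every $r$-close $w$.*

**Proof.** Let $r'=r/2$ if $r\ge2$, and $r'=0$ if $r=1$. Put $\Delta=\sigma(r^*|t|)-\sigma(r'|t|)\ge0$. Since $G(r^*u)\ge G(r'u)$, equation (7) gives
$$\mathbb E[e\Delta]\le c\,\mathbb E\Delta\le c\,(1-S(r'u))\le2c/r.$$
For $K>1$, let $m_K>0$ be the minimum of $\sigma(a)-\sigma(a/2)$ over $a\in[1/K,K]$. Then $\Delta\ge m_K$ whenever $1/K\le r|t|\le K$. Also $\Pr(r|t|<1/K)\le1/(Kr)$. Hence
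$$\mathbb E\big[e\,\mathbf 1_{r|t|\le K}\big]\le\frac1r\Big(\frac2K+\frac{2c}{m_K}\Big).$$
On the remaining region, since $\sin\theta\le1/(2r)$,
$$\mathbb E\big[e\,k_w\mathbf 1_{r|t|>K}\big]\le\frac{2r^2}{K^2}\,\mathbb E[k_wt^2]\le\frac{2r^2}{K^2}\cdot\frac{\sqrt2}r\Big(\frac2{r^2}+\sin^2\theta\Big)\le\frac7{K^2r}.$$
For the bound on $\mathbb Ee$, take $r=1$ and use $\mathbb E[e\,\mathbf 1_{|t|>K}]\le2/K^2$ instead. Both claims follow by choosing $K$ large and then $c$ small. □

Let $P_w$ be the projection orthogonal to $w$, and define
$$A(w)=\sqrt{\pi/2}\;P_w\,\mathbb E[\tilde y\,k_w^2\,x].$$
An *$r$-step* estimates $A(w)$ within Euclidean error $\tau$, adds the estimate to $w$, and normalizes the result.

**Lemma 6.4.** *Let $r\in\{1,2,4,\dots,r^*\}$ and $\tau\le s/48$. An $r$-step takes an $r$-close vector to a $2r$-close vector. If $r=r^*$, the new angle $\theta^+$ satisfies $\tan\theta^+\le\frac12\tan\theta+2\tau$.*

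**Proof.** Write $A=A_0-N$, where $A_0$ and $N$ are obtained by replacing $\tilde y$ with $\mathrm{sign}(t)$ and with $e\,\mathrm{sign}(t)$, respectively.

*Step 1: The noiseless part.* The measure $k_w^2\,d\rho$ equals $s\cdot\mathcal N(0,\Sigma)$, where $\Sigma=P_w+s^2ww^\top$. Under $\mathcal N(0,\Sigma)$, the mean of $\mathrm{sign}(t)\,x$ is $\sqrt{2/\pi}\,\Sigma u/\sqrt{u^\top\Sigma u}$. Thus
$$A_0(w)=\frac{P_wu}{\cos\theta}\Big(1+\frac{\tan^2\theta}{s^2}\Big)^{-1/2}.$$
Since $u/\cos\theta=w+P_wu/\cos\theta$ and $\tan\theta\le s/2$,
$$|w+A_0(w)-u/\cos\theta|\le\tfrac18\tan\theta. \tag{8}$$

*Step 2: The noise.* Let $N_0(w)=\mathbb E[e\,\mathrm{sign}(t)\,k_w^2\,x]$, and let $a,b$ be unit vectors. By Cauchy–Schwarz, Lemma 6.3 and $e^2\le2e$,
$$|a\cdot N_0(w)|\le\big(\mathbb E[e^2k_w]\;\mathbb E[k_w(a\cdot x)^2]\big)^{1/2}\le2\sqrt\lambda/r.$$
Because $r|w\cdot x|\,k_w\le1$, the derivative with respect to $w$ in direction $b$ satisfies
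$$|a\cdot\partial_bN_0(w)|\le r\,\mathbb E\big[e\,k_w|a\cdot x||b\cdot x|\big]\le r\Big(\frac{2\lambda}r\cdot\frac{3\sqrt2}r\Big)^{1/2}\le3\sqrt\lambda.$$
The arc from $u$ to $w$ consists of $r$-close vectors, and $P_w-P_u$ has operator norm $\sin\theta$. Consequently
$$|N(w)|\le4\sqrt\lambda\,s\le s/48,\qquad|N(w)-N(u)|\le7\sqrt\lambda\,\theta\le\theta/6. \tag{9}$$

*Step 3: The new angle.* By (8) and (9), the vector being normalized differs from $u/\cos\theta$ by at most $\frac18\tan\theta+|N(w)|+\tau<\frac14$. So $\theta^+$ is acute and
$$\tan\theta^+\le\tfrac16\tan\theta+\tfrac43\big(|N(w)|+\tau\big)\le s/4. \tag{10}$$
Doubling $r$ decreases $s$ by a factor of at most 2, which proves the first claim.

If $r=r^*$, then $u$ maximizes $\mathbb E[\tilde y\,\sigma(r\,w\cdot x)]$ over unit vectors $w$. The tangential gradient of this function is a positive multiple of $A(w)$, so $A(u)=0$. As $A_0(u)=0$, also $N(u)=0$. Now (9) gives $|N(w)|\le\theta/6$, and (10) proves the second claim. □

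**Proof of Proposition 6.2.** Estimate $\mathbb E[\tilde yx]$ within $0.01$ and normalize. By Lemma 6.3, $\mathbb E[\tilde yx]$ is within $\sqrt{2\lambda}$ of $\sqrt{2/\pi}\,u$, so the resulting vector is 1-close.

Let $\tau=\delta2^{-J}/100$. For each $j\in\{0,\dots,J\}$, start from this vector and make one $r$-step for each $r=1,2,\dots,2^{j-1}$. Then make $O(J+\log(2/\delta))$ steps with $r=2^j$, and record $2^jw$ as a candidate.

When $2^j=r^*$, Lemma 6.4 shows that the final angle is at most $\delta2^{-J}/4$. Since $\sigma$ is 1-Lipschitz, that candidate has value at least $\max_VG-\delta/4$. Estimate $G$ within $\delta/8$ at all candidates and at 0, and return the best.

By Chebyshev's inequality, polynomially many fresh examples make all estimates accurate with probability $1-\delta/8$. In that event we lose at most $\delta/2$. Otherwise we still return a point of $V$ and lose at most 4. □

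**Proof of Theorem 6.1.** Apply Proposition 6.2 to the pooled reports and output $h=\mathrm{sign}(v\cdot x+\xi)$. Charge agent $i$ the amount $n(1-c)S(v)+\sum_{j\ne i}R_j(h)$, with the risks taken under the reported labelings.

For $a=\pm1$ we have $|a-y|=\max(|y|,1)-a\tilde y$. Put $C=\mathbb E\max(|y|,1)\ge1$. The cost of agent $i$ is then $n(C-\mathbb EG(v))$, where $C$ and $G$ refer to his true labeling pooled with the other reports. Every lie leads to some $v\in V$, so he gains at most $n\delta$.

For efficiency, let $f=\mathrm{sign}(w\cdot x)\in\mathcal F$, and put $D_f=1-\mathbb E[\tilde yf]$ and $D_v=1-\mathbb E[\tilde y\,\sigma(v\cdot x)]$. Since $S(v)\ge1-D_v$, we have $G(v)\le c(1-D_v)$. On the other hand, $G(2^Jw)\ge c-D_f-2^{-J}$. Therefore $c\,\mathbb ED_v\le D_f+2^{-J}+\delta$. As $R(f)=C-1+D_f$,
$$\mathbb ER(h)=C-1+\mathbb ED_v\le\frac{R(f)+2^{-J}+\delta}{c}.$$
Taking $\delta=c\epsilon/(2n)$ and $J=\lceil\log_2(1/\delta)\rceil$ gives a tractable, truthful and $(1/c)$-efficient mechanism.

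Finally, given a planted sample, draw a label $y\in\{\pm1\}$ with mean $y_2$. Then $\mathrm{opt}\le1-\beta_2$. If $h$ is the output of a 1-efficient algorithm, then $g=\mathrm{clip}_1h$ satisfies $1-gy\le|h-y|$. Hence $\mathbb E\langle g,\bar y_2\rangle\ge\beta_2-\epsilon$, which contradicts Lemma 2.2 for $\epsilon=1/d$. □

### 6.2. Arbitrary classes

Not every constant-factor algorithm for the absolute loss has a truthful counterpart. The following lower bound uses only binary labels, so it also applies to classification.

**Theorem 6.5.** *Suppose that one-way functions secure against polynomial-size circuits exist. Then there is a class of $\{0,1\}$-valued functions, with a fixed input distribution, that has a tractable $O(1)$-efficient algorithm under the absolute loss, but no tractable truthful $(d/10)$-efficient mechanism for a single agent.*

**Proof.** *Step 1: The class.* Take $d$ large, and let $\mu\in[16/d,32/d)$ be a power of 2. The assumption provides pseudorandom permutations of $\{0,1\}^d$ with keys $k\in\{0,1\}^d$, indistinguishable from random functions [21]. Let $W_k$ be the set of points whose image under key $k$ begins with $\log_2(1/\mu)$ zeros. It has density exactly $\mu$. Put $W_\bot=\emptyset$.

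Fix a binary code for $\{0,1\}^d\cup\{\bot\}$, of polynomial length $m$, that can be efficiently encoded and decoded from $m/10$ errors. The input space consists of $\{0,1\}^d$ together with $d$ blocks of $m$ points. Each of these two parts has mass $1/2$, spread uniformly.

A member of $\mathcal F$ is given by $k_1,\dots,k_d\in\{0,1\}^d\cup\{\bot\}$. It labels block $j$ with the codeword of $k_j$. It labels $x\in\{0,1\}^d$ with the parity of the number of indices $j$ such that $x\in W_{k_j}$.

*Step 2: The algorithm.* Round the labels to $\{0,1\}$, take a majority at each block point, decode the blocks, and return the corresponding function. With polynomially many examples, except with probability $\epsilon$, each majority bit is a rounded label that occurs with probability at least $1/3$ at its point.

Compare the output with any $f\in\mathcal F$. Wherever the majority differs from $f$, the expected loss of $f$ is at least $1/6$. So a block that is not decoded to the key of $f$ contributes at least $1/(120d)$ to $R(f)$. It contributes at most $\mu/2+1/(2d)\le17/d$ to the $L_1$ distance between the output and $f$. The ratio is therefore constant.

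*Step 3: The lower bound.* Suppose that the mechanism exists, and run it with $\epsilon=d^{-2}$. Let $C(o)$ be the cost of a truthful agent of type $o$. If $h$ is the output on report $o'$, then
$$C(o)\le C(o')+\mathbb E[R(h,o)-R(h,o')]+\epsilon\le C(o')+\|o-o'\|_1+\epsilon. \tag{11}$$
Draw independent uniform keys $k_1,\dots,k_d$. Let $f_j\in\mathcal F$ use the first $j$ keys, followed by $\bot$. Let $o_j$ be $f_j$ with block $j$ reset to the codeword of $\bot$. Then $\|o_j-f_j\|_1\le1/(2d)$, and $o_j$ differs from $f_{j-1}$ exactly on $W_{k_j}$, which has mass $\mu/2$.

Let $h$ be the output on report $o_j$, and put $\psi=\min(|h-f_{j-1}|,1)$. Efficiency gives
$$\mathbb E\|\psi\|_1\le\tfrac1{20}+\epsilon+\tfrac\mu2\le\tfrac1{16}.$$
The run on $o_j$ can be simulated from $k_1,\dots,k_{j-1}$ and oracle access to the $j$th permutation. With a random function as the oracle, a fresh point of $\{0,1\}^d$ would lie in $W_{k_j}$ with probability $\mu$ independently of $\psi$, barring a collision of negligible probability. Pseudorandomness thus gives $\mathbb E\|\psi\mathbf 1_{W_{k_j}}\|_1\le\mu/16+o(\mu)$.

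On $W_{k_j}$ we have $|h-f_{j-1}|-|h-o_j|\le2\psi-1$. Hence, averaging also over the keys,
$$\mathbb E[R(h,f_{j-1})-R(h,o_j)]\le\frac\mu8-\frac\mu2+o(\mu)\le-\frac\mu4.$$
Applying (11) to $(f_{j-1},o_j)$ and to $(o_j,f_j)$ gives
$$\mathbb EC(f_j)-\mathbb EC(f_{j-1})\ge\frac\mu4-\frac1{2d}-2\epsilon\ge\frac3d.$$
Summing over $j$ yields $\mathbb EC(f_d)-C(f_0)\ge3$, whereas (11) bounds this difference by $1+\epsilon$. □

## 7. Discussion

The answer to the question of [1] depends on the loss. For the squared loss, tractability and truthfulness are compatible with a finite ratio exactly when they are compatible with ratio 1. In particular, the three goals cannot be met when agnostic learning is hard. For the absolute loss, they can be met for some hard problems and not for others. Gaussian halfspaces exhibit the contrast between the two losses on a single class. This is a computational counterpart of the distinction that [1] found for ERM with one point per agent.

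Our lower bounds concern mechanisms that learn from sampled labels and run in time polynomial in $1/\epsilon$. They do not apply if agents may solve hard learning problems themselves and submit the solutions. Our mechanisms may output hypotheses outside $\mathcal F$, and we have not addressed budget balance or coalitions.

Two questions remain. The first is whether the converse of Theorem 4.1 holds for agnostic learners whose output lies outside $\mathcal F$; for those whose output lies in $\mathcal F$, VCG payments suffice. The second is to characterize the classes that admit tractable truthful approximation under the absolute loss, starting with the ReLU.
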